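\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the perturbation bound for the\\ extinction probability of a Markovian binary tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo, Cai, Qian and Xu bounded the change in the extinction probability of a supercritical positive regular Markovian Binary Tree (MBT) under a perturbation satisfying two smallness conditions. We give a short, self-contained proof of their bound by comparing vectors entry by entry. It uses neither a topological fixed point theorem nor the uniqueness theorem for branching processes. Only the first of the two conditions is needed, and the perturbed tree may be any MBT with a nonzero birth matrix. The same comparison also proves their residual error bound.

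\vspace{2mm}\noindent\textbf{Keywords.} Markovian binary tree, extinction probability, perturbation bound, quadratic vector equation, comparison principle
\end{abstract}

\section{Introduction}\label{sec:intro}

We begin with notation. Inequalities and absolute values are taken entrywise, so $x>y$ means $x_i>y_i$ for every $i$. We write $e$ for the all-ones vector, $\rho(\cdot)$ for the spectral radius, $\otimes$ for the Kronecker product and $\|\cdot\|$ for the infinity-norm. Thus $|x|\le\|x\|e$ and $\|x\otimes y\|=\|x\|\|y\|$ for vectors, and $\|A\|=\|Ae\|$ for a matrix $A\ge0$.

A Markovian Binary Tree (MBT) is a branching process with $n$ types in which births occur one at a time \cite{BKT}. For our purposes it is given by a vector $a\in\mathbb{R}^n$ of death probabilities and a matrix $B\in\mathbb{R}^{n\times n^2}$ of birth probabilities, subject to
\begin{equation}\label{mbt}
a\ge0,\qquad B\ge0,\qquad a+B(e\otimes e)=e.
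\end{equation}
Its extinction probability $x^{\ast}$ is the minimal nonnegative solution of the Quadratic Vector Equation (QVE)
\begin{equation}\label{qve}
x=f(x),\qquad f(x)=a+B(x\otimes x).
\end{equation}
Put $R=B(I\otimes e+e\otimes I)$. The tree is \emph{supercritical} when $\rho(R)>1$ and \emph{positive regular} when $R$ is irreducible. Following \cite{GCQX}, a tree with both properties is called an SPR-MBT.

The vector $x^{\ast}$ can be computed by functional iterations \cite{BKT}, by Newton's method \cite{HLR}, or by the Perron iteration \cite{MP,BMP}. Its sensitivity was studied by Guo, Cai, Qian and Xu, whose main result \cite[Theorem~2.1]{GCQX} is an explicit perturbation bound for SPR-MBTs. Their proof, the only one known to us, first produces some solution of the perturbed QVE near $x^{\ast}$ by the Leray--Schauder theorem. A second smallness condition then places this solution in the open unit cube, where a uniqueness theorem from \cite[Section~V.3]{AN} identifies it as the minimal one. Brouwer's theorem plays the same role of producing a nearby solution in the inclusion results of Alefeld \cite{Al} and in the componentwise analysis of Najafi Kalyani and Poloni \cite{NP}.

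In this paper we work with the minimal solution from the start, so there is no solution to construct or identify. Minimality bounds it from above. This one-sided bound turns the quadratic equation for the error into a linear inequality, and a single row of that inequality finishes the proof. The fixed point theorem, the uniqueness theorem and the second smallness condition all disappear. The only theorem we quote is that of Perron and Frobenius. It serves to recover the standard fact $x^{\ast}<e$, which \cite{GCQX} takes as known.

The ingredients are classical. Bounding a least fixed point by a supersolution is the Knaster--Tarski principle; for QVEs see Poloni \cite[Lemma~5]{Po}. Supersolutions are used as certificates by Esparza, Gaiser and Kiefer \cite{EGK} and by Winkler and Katoen \cite{WK}. Stewart, Etessami and Yannakakis \cite{SEY} use a secant identity to compare the least fixed points of two systems, one of which dominates the other. The single-row argument is the usual maximum principle for M-matrices, on which see \cite{BP}. Our contribution is to combine these ideas so that one inequality controls the error from both sides, for perturbations of arbitrary sign, with exactly the constant of \cite{GCQX}.

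Section~\ref{sec:bound} contains the proofs of the perturbation bound and of the error bound \cite[Theorem~2.2]{GCQX}. Two examples are worked out in Section~\ref{sec:ex}, and Section~\ref{sec:conclusion} sums up.

\section{The perturbation bound and the error bound}\label{sec:bound}

\subsection{Preliminaries}

We use throughout the expansion
\begin{equation}\label{taylor}
f(z+u)=f(z)+B(z\otimes u+u\otimes z+u\otimes u).
\end{equation}
The next two lemmas are known; see \cite{Po} and \cite{HLR}, respectively. We include their proofs to keep the paper self-contained. Test vectors like those in the second proof appear in \cite{EGK,ESY}.

\begin{lemma}\label{le:super}
For every MBT, QVE \eqref{qve} has a minimal nonnegative solution $x^{\ast}$, and $x^{\ast}\le w$ whenever $w\ge0$ and $f(w)\le w$.
\end{lemma}

\begin{proof}
As $f$ preserves the order of nonnegative vectors, the iterates $0,f(0),f(f(0)),\dots$ are nondecreasing and stay below every such $w$, for instance $w=e$. Their limit is a solution that lies below every such $w$, and hence below every nonnegative solution.
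\end{proof}

\begin{lemma}\label{le:L}
For an SPR-MBT, $x^{\ast}<e$, and the matrix
\[
L=I-B(x^{\ast}\otimes I+I\otimes x^{\ast})
\]
is invertible with $L^{-1}\ge I$.
\end{lemma}

\begin{proof}
Since $R$ is nonnegative and irreducible, the Perron--Frobenius theorem gives $p>0$ with $Rp=\rho(R)p$. For small $t>0$ we have $e-tp\ge0$ and, because $\rho(R)>1$,
\[
f(e-tp)=e-t\rho(R)p+t^2B(p\otimes p)\le e-tp.
\]
So $s=e-x^{\ast}>0$ by Lemma~\ref{le:super}. No row of $B$ vanishes, since $Rp>0$. Taking $z=x^{\ast}$ and $u=s$ in \eqref{taylor} therefore gives
\begin{equation}\label{Ls}
Ls=B(s\otimes s)>0.
\end{equation}
Thus the nonnegative matrix $J=I-L$ satisfies $Js<s$, that is, $\|\diag(s)^{-1}J\diag(s)\|<1$. Hence $L^{-1}=I+J+J^2+\cdots\ge I$.
\end{proof}

\subsection{The perturbation bound}

The proof has two steps.
\begin{description}
\item[Step 1.] Give a single inequality on a vector $u$ which guarantees that the minimal solution is within $u$ of an approximate solution.
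\item[Step 2.] Check that inequality for the perturbed QVE, with $x^{\ast}$ as the approximate solution and a multiple of $L^{-1}e$ as $u$.
\end{description}

\begin{lemma}\label{le:comp}
Let $x^{\ast}$ be the extinction probability of any MBT. Suppose that vectors $z\ge0$, $u>0$ and a number $\gamma>0$ satisfy $\|f(z)-z\|\le\gamma$ and
\begin{equation}\label{key}
B(z\otimes u+u\otimes z+u\otimes u)\le u-\gamma e.
\end{equation}
Then $|x^{\ast}-z|\le u$.
\end{lemma}

\begin{proof}
By \eqref{taylor} and \eqref{key}, $f(z+u)\le z+u$. Hence $0\le x^{\ast}\le z+u$ by Lemma~\ref{le:super}. Put $h=x^{\ast}-z$ and $\theta=\max_i|h_i|/u_i$, so that $|h|\le\theta u$. From
\[
h=f(z)-z+B(x^{\ast}\otimes h+h\otimes z)
\]
and \eqref{key} again, we obtain
\[
|h|\le\gamma e+\theta B\bigl((z+u)\otimes u+u\otimes z\bigr)\le\theta u+(1-\theta)\gamma e.
\]
In a row where $|h_i|=\theta u_i$, this says that $\theta\le1$.
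\end{proof}

Step 2 now gives the main theorem.

\begin{theorem}\label{th:main}
Let $(a,B)$ be an SPR-MBT and let $(\tilde a,\widetilde B)$ be any MBT with $n$ types and $\widetilde B\ne0$. Denote their extinction probabilities by $x^{\ast}$ and $\tilde x^{\ast}$, and put $\Delta B=\widetilde B-B$ and
\[
\delta=\|\Delta B\|,\qquad \ell=\|L^{-1}\|,\qquad \tilde b=\|\widetilde B\|,\qquad d=\|x^{\ast}\otimes x^{\ast}-e\otimes e\|.
\]
If
\begin{equation}\label{cond}
\|x^{\ast}\|\delta+\sqrt{\tilde bd\delta}\le\frac{1}{2\ell},
\end{equation}
then
\[
\|\tilde x^{\ast}-x^{\ast}\|\le\xi_{\ast}:=
\frac{2\ell d\delta}{1-2\ell\delta\|x^{\ast}\|+\sqrt{(1-2\ell\delta\|x^{\ast}\|)^2-4\ell^2\tilde bd\delta}}.
\]
More precisely, $|\tilde x^{\ast}-x^{\ast}|\le(\xi_{\ast}/\ell)L^{-1}e$.
\end{theorem}

\begin{proof}
Both trees satisfy \eqref{mbt}, so $\tilde a-a=-\Delta B(e\otimes e)$. If $\delta=0$, the trees coincide and there is nothing to prove. Let $\delta>0$. Since $\tilde bd>0$, condition \eqref{cond} and the quadratic formula show that $\xi_{\ast}$ is positive and satisfies
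\begin{equation}\label{root}
\xi_{\ast}/\ell=d\delta+2\delta\|x^{\ast}\|\xi_{\ast}+\tilde b\xi_{\ast}^2.
\end{equation}
The residual of $x^{\ast}$ in the perturbed QVE is
\[
\tilde a+\widetilde B(x^{\ast}\otimes x^{\ast})-x^{\ast}=\Delta B(x^{\ast}\otimes x^{\ast}-e\otimes e),
\]
which has norm at most $d\delta$. Let $u=(\xi_{\ast}/\ell)L^{-1}e$. By Lemma~\ref{le:L}, $u>0$ and $\|u\|=\xi_{\ast}$. Using \eqref{root},
\begin{align*}
\widetilde B(x^{\ast}\otimes u+u\otimes x^{\ast}+u\otimes u)
&=u-Lu+\Delta B(x^{\ast}\otimes u+u\otimes x^{\ast})+\widetilde B(u\otimes u)\\
&\le u-\bigl(\xi_{\ast}/\ell-2\delta\|x^{\ast}\|\xi_{\ast}-\tilde b\xi_{\ast}^2\bigr)e\\
&=u-d\delta e.
\end{align*}
Lemma~\ref{le:comp}, applied to the perturbed tree with $z=x^{\ast}$ and $\gamma=d\delta$, gives $|\tilde x^{\ast}-x^{\ast}|\le u$.
\end{proof}

\begin{remark}~
\begin{enumerate}
\item Theorem~\ref{th:main} contains \cite[Theorem~2.1]{GCQX}, with the same $\xi_{\ast}$. That theorem assumes \eqref{cond}, assumes that the perturbed tree is an SPR-MBT (which forces $\widetilde B\ne0$), and further requires
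\begin{multline}\label{extra}
2\ell\delta\|x^{\ast}\|+\sqrt{(1-2\ell\delta\|x^{\ast}\|)^2-4\ell^2\tilde bd\delta}\\
>\max\{1-2\ell\tilde b(1-\|x^{\ast}\|),\ 1-2\ell\tilde b(1-\|e-x^{\ast}\|)\}.
\end{multline}
Condition \eqref{extra} is equivalent to $\xi_{\ast}<\min_i\min\{x^{\ast}_i,1-x^{\ast}_i\}$. It was used there to identify the constructed solution, and is unnecessary here. Our assumption $\widetilde B\neq0$ only keeps the denominator of $\xi_{\ast}$ positive.

\item We have $\xi_{\ast}=\ell d\delta+O(\delta^2)$. In \cite[Remark~2.1]{GCQX} it was observed numerically, and left unproved, that the condition estimate $\tilde\kappa=\ell d\|B\|/\|x^{\ast}\|$ stays moderate as $\rho(R)\downarrow1$, although $\ell$ blows up. As a by-product, \eqref{Ls} yields a bound; estimates of a similar kind occur in \cite{ESY}.

Let $r$ be the smallest positive entry of $R$, let $s=e-x^{\ast}$, and let $\sigma=\min_is_i$. From $Re=2B(e\otimes e)\le2e$ we get $r\le2$ and $B(e\otimes e)\ge(r/2)e$. Then \eqref{Ls} gives $Ls\ge(r\sigma^2/2)e$, so $\ell\le2\|s\|/(r\sigma^2)$. Also $d\le2\|s\|$, and
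\[
2s=B\bigl((e+x^{\ast})\otimes s+s\otimes(e+x^{\ast})\bigr)\ge Rs.
\]
Thus $s_i\ge(r/2)s_j$ whenever $R_{ij}>0$, and irreducibility gives $\sigma\ge(r/2)^{n-1}\|s\|$. Altogether,
\[
\ell d\le2(2/r)^{2n-1}.
\]
Finally, $\|B\|\le1$, and $\|x^{\ast}\|\ge\|a\|\ge1-\rho(R)/2$ because $\rho(R)$ is at least the smallest row sum $2(1-\|a\|)$ of $R$. So $\tilde\kappa$ remains bounded as $\rho(R)\downarrow1$, provided that $n$ is fixed and $r$ stays away from zero.
\end{enumerate}
\end{remark}

\subsection{The error bound}

Lemma~\ref{le:comp} applies equally well to a computed solution.

\begin{theorem}\label{th:err}
Let $x^{\ast}$ be the extinction probability of any MBT. Let $\hat x\ge0$ satisfy $\rho(B(\hat x\otimes I+I\otimes\hat x))<1$, and put
\[
\widehat L=I-B(\hat x\otimes I+I\otimes\hat x),\qquad
\hat\ell=\|\widehat L^{-1}\|,\qquad b=\|B\|,\qquad \gamma=\|f(\hat x)-\hat x\|.
\]
If $4\hat\ell^2b\gamma\le1$, then
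\[
\|\hat x-x^{\ast}\|\le\omega_{\ast}:=\frac{2\hat\ell\gamma}{1+\sqrt{1-4\hat\ell^2b\gamma}}.
\]
\end{theorem}

\begin{proof}
The Neumann series gives $\widehat L^{-1}\ge I$. Suppose first that $\gamma>0$, and let $u=(\omega_{\ast}/\hat\ell)\widehat L^{-1}e$, so that $u>0$ and $\|u\|=\omega_{\ast}$. Since $\omega_{\ast}/\hat\ell=\gamma+b\omega_{\ast}^2$,
\[
B(\hat x\otimes u+u\otimes\hat x+u\otimes u)=u-\widehat Lu+B(u\otimes u)\le u-\gamma e,
\]
and Lemma~\ref{le:comp} applies with $z=\hat x$. If $\gamma=0$, run the same argument with a small $\varepsilon>0$ in place of $\gamma$ and let $\varepsilon\to0$.
\end{proof}

\begin{remark}
This contains \cite[Theorem~2.2]{GCQX}, where it is also assumed that the tree is an SPR-MBT, that $\hat x<e$, and that an analogue of \eqref{extra} holds.
\end{remark}

\section{Examples}\label{sec:ex}

Both examples have $n=1$, where $x^{\ast}=\min\{1,a/B\}$. In each, \eqref{cond} holds and \eqref{extra} fails.

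\begin{example}
Take $B=9/10$ and $\widetilde B=4/5$, so that both trees are SPR-MBTs. Then $x^{\ast}=1/9$, $\tilde x^{\ast}=1/4$, $\ell=5/4$, $d=80/81$ and $\delta=1/10$. The two sides of \eqref{cond} are about $0.292$ and $0.4$. Theorem~\ref{th:main} gives
\[
\xi_{\ast}=\frac{35-\sqrt{585}}{72}\approx0.150,
\]
against a true change of $5/36\approx0.139$. Condition \eqref{extra} fails because $\xi_{\ast}>x^{\ast}$.
\end{example}

\begin{example}
Take $B=1$ and $\widetilde B=1-\delta$ with $0\le\delta<1$. Then $x^{\ast}=0$ and $\ell=d=1$. Condition \eqref{cond} reads $\sqrt{\delta(1-\delta)}\le1/2$ and always holds, while \eqref{extra} never does. Here
\[
\xi_{\ast}=\frac{2\delta}{1+|1-2\delta|}=\min\Bigl\{1,\frac{\delta}{1-\delta}\Bigr\}=\tilde x^{\ast}.
\]
The bound is therefore attained for every $\delta$, including $\delta\ge1/2$, where the perturbed tree is no longer supercritical.
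\end{example}

\section{Conclusions}\label{sec:conclusion}

The perturbation bound of \cite{GCQX} for an SPR-MBT follows from the single inequality \eqref{key}, used once to bound the minimal solution from above and once to bound the error. The argument needs only the smallness condition \eqref{cond} and a perturbed MBT with $\widetilde B\ne0$. The residual error bound follows from the same inequality with a different choice of $z$ and $u$.

\end{document}
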